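# Minimax Submodel Size for Screening Variables in Gaussian Models with a Well-conditioned Active Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable screening replaces $p\gg n$ predictors by a submodel that should contain every active one. Its guarantees usually require that the active predictors be marginally correlated with the response, or that no small set of predictors be nearly collinear. We determine how large the submodel must be without these requirements.

We consider Gaussian linear models with bounded response variance and at most $\lceil n^\nu\rceil$ active coefficients, each of size at least $n^{-\kappa}$. The correlation matrix of the active predictors has bounded condition number. The eigenvalues of the full correlation matrix lie between $n^{-\omega}$ and a diverging bound $n^{\tau+o(1)}$. The dimension grows faster than every power of $n$, with $\log p\le n^\xi$ and $2\kappa+\nu+\xi<1$.

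If $2\kappa+\omega<1$, the true model can be selected exactly. If $2\kappa+\omega>1$, no procedure can guarantee sure screening with a submodel of polynomial size. The logarithm of the minimax size is then $(1+o(1))\min\{\log p,\ \Phi\log^2n\}$, for an explicit constant $\Phi>0$. A simple procedure, with cost linear in $p$, achieves size $n^{O(\log n)}$ even for singular designs and attains $\Phi$ when $\omega\ge1$. For $\omega<1$ our optimal procedure adds an exhaustive search.

## 1 Introduction

Data sets with far more predictors than observations are now routine, and they usually contain many near-duplicates and other approximate linear relations. The data may then be unable to tell which of several sparse models generated the response. One can still hope to discard most predictors without losing an active one.

Fan and Lv (2008) called this the sure screening property. They proved it for sure independence screening (SIS) under an upper bound on the eigenvalues of the predictor correlation matrix $\Sigma$ and a lower bound on the marginal correlations of the active predictors. If these correlations exceed $n^{-\kappa}$, a submodel of size $O(n^{2\kappa}\lambda_{\max}(\Sigma))$ suffices (Fan and Song, 2010). This bound does not involve the smallest eigenvalue, so it can hold where exact selection is impossible.

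Much later work aims to remove the marginal correlation condition. Examples are forward regression (Wang, 2009), tilting (Cho and Fryzlewicz, 2012), graphlet screening (Jin et al., 2014), covariance-insured screening (He et al., 2018) and the analysis of iterative SIS by Zhang et al. (2018). These results bound from below the eigenvalues of all small sets of predictors. Wang and Leng (2016), who proposed the high-dimensional ordinary least-squares projection (HOLP), instead bound the condition number of $\Sigma$ by a small power of $n$. Assumptions of either kind are of the type used for exact selection (Wainwright, 2009).

Two questions therefore remain. Without marginal correlations, is screening possible when collinearity rules out selection? If so, how many predictors must be kept? Wang and Leng observed in a highly collinear simulation that keeping more than $n$ predictors helps considerably, which suggests that the customary size $n$ may be inadequate.

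This paper answers both questions for Gaussian models under conditions A1–A4 of Section 3. These allow arbitrary collinearity involving inactive predictors, subject to a polynomial bound on $\lambda_{\max}(\Sigma)$. They require the active predictors to be well conditioned among themselves, and they require $2\kappa+\nu+\xi<1$. Our findings are as follows.

1. Screening is possible however small $\lambda_{\min}(\Sigma)$ is. A simple procedure reduces $p=\exp(n^\xi)$ predictors to $n^{O(\log n)}$.
2. For superpolynomial $p$, screening to polynomial size has the same threshold as exact selection. With $\lambda_{\min}(\Sigma)\ge n^{-\omega}$, both are possible if $2\kappa+\omega<1$ and both are impossible in the minimax sense if $2\kappa+\omega>1$.
3. Beyond the threshold, the minimax size is $n^{(\Phi+o(1))\log n}$, provided $p$ is at least this large. We give $\Phi$ explicitly. The lower bound covers all procedures, including those that know $\Sigma$, and uses positive definite designs.

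Several earlier results are related. Verzelen (2012) showed that dimension reduction becomes impossible when the sparsity times $\log p$ is sufficiently large compared with $n$; in our setting that product is $o(n)$. Abo Khamis et al. (2014) studied lists of sparse representations and bounded their number under coherence and overlap conditions.

Closest in technique is the iterative peeling of Kelner et al. (2023). Given $\Sigma$ and a sparsity $s$, it enlarges a set in $s$ rounds, ending with $s^{O(s)}$ coordinates for each small eigenvalue of $\Sigma$. It needs no condition on the active set. Our counting argument resembles theirs, but our procedure takes logarithmically many rounds, does not know $\Sigma$, and allows any number of small eigenvalues.

Section 2 describes the procedure and Section 3 states the results. Section 4 gives examples that explain them, and Section 5 concludes. The proofs are in the Supplementary Materials.

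## 2 Layered Correlation Screening

### 2.1 Motivation

We observe $n$ independent copies of $(x,y)$ from the model $y=x^T\beta+\varepsilon$, written together as $Y=X\beta+\epsilon$. Let
$$
S=\{j:\beta_j\ne0\},\qquad \Sigma=\operatorname{cov}(x),\qquad \gamma=\operatorname{cov}(x,y)=\Sigma\beta .
$$
The vector $\beta_B$ equals $\beta$ on the set $B$ and zero elsewhere. The Euclidean norm is $\|\cdot\|$.

In the dimensions considered here, the HOLP estimator $X^T(XX^T)^{-1}Y$ does not supply the missing marginal signal. For standardized Gaussian predictors,
$$
E\|p^{-1}XX^T-I_n\|_F^2=n(n+1)\operatorname{tr}(\Sigma^2)/p^2\le 2n^2\lambda_{\max}(\Sigma)/p .
$$
When $p$ is superpolynomial and $\lambda_{\max}(\Sigma)$ is polynomial in $n$, each rescaled HOLP score therefore equals the SIS score up to a negligible error. We do not use the theorems of Wang and Leng (2016).

We start instead from the identity $\gamma_j=\beta_j+\sum_{k\ne j}\Sigma_{jk}\beta_k$. An active predictor with small $\gamma_j$ must be correlated with other active predictors. It can therefore be reached by following correlations outwards from the response. Correlation graphs are also used by Jin et al. (2014) and He et al. (2018). Here connected components may be arbitrarily large, so we must decide how far to go and which links to ignore.

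### 2.2 A new screening method

Suppose that $|S|\le s$, that $\min_{j\in S}|\beta_j|\ge b$, and that $\Sigma_{SS}$ has condition number at most $K$, where $K>1$ and $0<b\le1$. Put
$$
\mu_*=\log\frac{\sqrt K+1}{\sqrt K-1},\qquad\text{so that}\qquad \cosh\mu_*=\frac{K+1}{K-1}.
$$
Fix $\mu\in(0,\mu_*)$ and let
$$
\Delta=\frac{K+1-(K-1)\cosh\mu}{2K}>0 .
$$
For a starting scale $A\ge b$, define
$$
A_m=Ae^{-\mu m},\qquad \ell=\min\{m:A_m<b\},\qquad t_m=\frac{\Delta}{4\ell}\max\Big(b,\frac{A_m}{\sqrt s}\Big).\tag{1}
$$

*Layered correlation screening* (LCS) takes $A=\sqrt{2/\Delta}$ and a level
$$
0<\zeta\le \frac{\Delta b}{24\ell\sqrt{sK}} .
$$
Form $\tilde\gamma$ and $\tilde\Sigma$ from $X^TY/n$ and $X^TX/n$ by setting every entry of modulus below $2\zeta$ to zero. For $m=1,\dots,\ell$, let the layer $B_m$ consist of all predictors $j$, not in an earlier layer, for which
$$
h_j^{(m)}=\tilde\gamma_j^2+\sum_{i=1}^{m-1}A_{i-1}^2\sum_{k\in B_i}\tilde\Sigma_{jk}^2>\frac{t_m^2}{4}.\tag{2}
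$$
The retained submodel is $\widehat{\mathcal M}=B_1\cup\dots\cup B_\ell$.

The first layer is a thresholded SIS. Later layers add squared correlations with retained predictors, discounted by their depth. We will show that $A_m$ bounds the norm of the coefficients still missing after $m$ layers. Only the retained columns of $X^TX$ are needed, so the cost is $O\{np(|\widehat{\mathcal M}|+\ell)\}$.

## 3 Asymptotic Properties

### 3.1 Conditions and assumptions

**A1.** We have $x\sim N(0,\Sigma)$, where $\Sigma$ is a possibly singular correlation matrix. The error $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$, and $\operatorname{var}(y)\le1$.

**A2.** We have $|S|\le s$, $\min_{j\in S}|\beta_j|\ge b$ and $\operatorname{cond}(\Sigma_{SS})\le K$.

**A3.** The eigenvalues of $\Sigma$ lie in $[\delta,L]$, where $\delta\ge0$.

**A4.** The constant $K>1$ is fixed, and
$$
b=n^{-\kappa},\quad s=\lceil n^\nu\rceil,\quad \delta=n^{-\omega},\quad L=n^{\tau+o(1)}\to\infty,\quad \log p\le n^\xi .
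$$
The exponents satisfy $0<\nu\le2\kappa$, $\tau\ge0$, $0\le\omega\le\infty$, $\xi>0$ and $2\kappa+\nu+\xi<1$.

The value $\omega=\infty$ means $\delta=0$. By A1 and A2, the eigenvalues of $\Sigma_{SS}$ lie in $[1/K,K]$, and
$$
\|\beta\|^2\le K,\qquad \|\beta\|_1\le\sqrt{sK}.\tag{3}
$$
In particular $|S|\le Kn^{2\kappa}$, which is why we take $\nu\le2\kappa$. Procedures may use the bounds $s,b,K,\delta$. All upper bounds below are uniform over the distributions allowed by their assumptions.

### 3.2 Main theorems

The first two theorems hold for every sample size.

**Theorem 1 (Screening property).** *Under A1 and A2, LCS satisfies*
$$
P(S\subset\widehat{\mathcal M})\ge1-8s^2e^{-n\zeta^2/8}.
$$

There is no condition on $p$, on marginal correlations, or on correlations involving inactive predictors.

**Theorem 2 (Size of the submodel).** *Assume A1–A3, with $\delta=0$ allowed. With probability at least $1-8p^2e^{-n\zeta^2/8}$, LCS satisfies $S\subset\widehat{\mathcal M}$ and*
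$$
|\widehat{\mathcal M}|\le d_0:=\frac1{b^2}\prod_{m=1}^{\ell}\Big(1+\frac{16LA_{m-1}^2}{t_m^2}\Big).
$$

The number $d_0$ depends on neither $p$ nor $\delta$. For example, suppose that $\sigma=0$, that $\Sigma$ is positive definite, and that $s,b,K,L$ are fixed. Any $n$ columns of $X$ are almost surely linearly independent, so least squares on $\widehat{\mathcal M}$ returns $\beta$ once $n\ge d_0$. Exact recovery then needs $O(\log p)$ observations and $O(np)$ operations, however ill-conditioned $\Sigma$ is.

Under A4 we always take
$$
\mu=\mu_*(1-1/\log n),\qquad \zeta=b/(\sqrt s\log^3n).\tag{4}
$$
Then $\Delta\asymp1/\log n$ and $\ell\asymp\log n$, so this $\zeta$ is admissible for large $n$.

**Corollary 1.** *Under A1–A4, with probability tending to one, LCS retains $S$ and*
$$
\log|\widehat{\mathcal M}|\le\Big\{\frac{4\kappa(\tau+\nu)-\nu^2}{4\mu_*}+o(1)\Big\}\log^2n .
$$

To describe the best possible size, put
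$$
\theta=2\kappa+\omega-1,\qquad\text{so that}\qquad n\delta b^2=n^{-\theta}.
$$
For $\theta>0$ define $\bar z=\min(2\kappa,\nu+\theta)$ and
$$
\psi(z)=\min(z,\ \nu,\ \theta,\ \nu+\theta-z),\qquad
\Phi=\frac1{2\mu_*}\int_0^{\bar z}\{\tau+\psi(z)\}\,dz .\tag{5}
$$

**Theorem 3 (Optimal screening).** *Assume A1–A4. There are procedures, using neither $\Sigma$ nor $\sigma$, for which the following hold with probability tending to one.*

*(i) If $\theta<0$, the retained submodel equals $S$.*

*(ii) If $\theta>0$, it contains $S$ and has size at most $n^{(\Phi+o(1))\log n}$.*

*For $\omega\ge1$ the procedure is LCS. For $\omega<1$ it is LCS followed by a refinement that uses exhaustive search over subsets.*

**Theorem 4 (Lower bound).** *Assume A4, $\theta>0$ and $p\ge n^2$. Fix $0<\Phi'<\Phi$ and let*
$$
d_n=o\big(\min\{p/n^2,\ n^{\Phi'\log n}\}\big).
$$
*For every sequence of procedures retaining at most $d_n$ predictors, the infimum of $P(S\subset\widehat{\mathcal M})$ over distributions satisfying A1–A3 tends to zero. This holds even if $\Sigma$ and $\sigma$ are known and $\Sigma$ is positive definite.*

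Let $d_n^*$ be the least $d$ for which some procedure retaining at most $d$ predictors contains $S$ with probability at least $1/2$ under every distribution satisfying A1–A3. Theorems 3 and 4, with the trivial bound $d_n^*\le p$, give our main result.

**Corollary 2 (Minimax size).** *Assume A4 and $\log p/\log n\to\infty$. If $\theta<0$, then $d_n^*\le s$ for large $n$. If $\theta>0$, then*
$$
\log d_n^*=(1+o(1))\min\{\log p,\ \Phi\log^2n\}.
$$

Thus no range of exponents makes selection impossible while leaving screening to size $n$, or $n^{100}$, possible.

The threshold also does not involve $\xi$. The standard sufficient condition for exhaustive selection requires $n\delta b^2$ to exceed a multiple of $\log p$ when $\sigma\asymp1$ (Wainwright, 2009). Screening first reduces $\log p$ to $O(\log^2n)$, and that step does not depend on $\delta$.

The constant is simple in two ranges. For $\omega\ge1$ it is the constant in Corollary 1. For $0<\theta\le2\kappa-\nu$,
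$$
\Phi=\frac{\tau\nu+\tau\theta+\nu\theta}{2\mu_*}.
$$
In all cases $\Phi\to\tau\nu/(2\mu_*)$ as $\theta\downarrow0$. When $\tau>0$, even the coefficient of $\log^2n$ therefore jumps at the threshold.

## 4 Examples

The first two examples show that, when $\delta=0$, neither $L$ nor $K$ can be dropped. The others describe informally the construction behind Theorem 4.

**(i) *No bound on the largest eigenvalue.*** Let all predictors coincide and let one be active. The data say nothing about which one, so success probability $1/2$ requires $p/2$ predictors.

**(ii) *No bound on the active condition number.*** Let the predictors form independent pairs of duplicates, so that $\lambda_{\max}(\Sigma)=2$. Give one pair the coefficients $b$ and $-b$. Again $p/2$ predictors are needed.

**(iii) *A chain.*** Let $e_0,e_1,\dots$ be independent standard normal variables and put $q=e^{-\mu_*}$. Take $x_k\propto e_{k-1}-qe_k$ for $k\le\ell$, and $x_{\ell+1}=e_\ell$. Then $e_0$ is a combination of these predictors with coefficients of order $q^k$, but it is correlated only with $x_1$. This is the tridiagonal example familiar from lower bounds in convex optimization (Nesterov, 2004). It explains the depth $\ell\approx\log(1/b)/\mu_*$.

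**(iv) *Branching chains.*** Replace each $x_k$ by the sum over a subset of $M$ independent predictors. Different subsets can leave order $M$ mutually independent remainders, each starting a different continuation of the chain. All continuations represent the same response. With $M$ polynomial in $n$, there are $n^{\Theta(\log n)}$ of them.

**(v) *Positive definite designs.*** When $\delta>0$, a long fixed branch can be detected by adding up its weak signals. We prevent this by spreading each level over many small groups and choosing each group's position at random. The positions at adjacent levels are overlapping words, as in a de Bruijn graph. Each group then has at least $n$ possible positions, while $\lambda_{\max}(\Sigma)$ increases by only a slowly growing factor.

## 5 Conclusion

Under A1–A4, the marginal correlation condition can be removed without any lower bound on $\lambda_{\min}(\Sigma)$. Once collinearity rules out exact selection, the worst-case cost is a quasi-polynomial submodel, whose exponent is given by (5).

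Several questions remain. We have not treated the boundary $\theta=0$, or shown that $2\kappa+\nu+\xi<1$ is necessary. For $\omega<1$ we do not know whether the optimal size can be attained without exhaustive search. Pervasive factors violate the bound on $\lambda_{\max}(\Sigma)$ and would have to be removed first. Finally, the thresholds in (1) are chosen for the worst case and have not been tuned for practical sample sizes.

---

# Supplementary Materials

## A: Two lemmas for the upper bounds

### Decay of the missing coefficients

The first lemma uses the exponential weights of Combes and Thomas (1973). For exactly banded matrices, the rate $\mu_*$ is that of Demko et al. (1984). Here the matrix need not be banded.

Given disjoint sets $B_0,B_1,\dots$, put
$$
f^{(0)}=\gamma-\Sigma\beta_{B_0},\qquad f^{(i)}=\Sigma\beta_{B_i}\quad(i\ge1).
$$
Say that *step $m$ is valid* if
$$
|f_j^{(i)}|\le t_m\quad\text{for all } j\in S\setminus(B_0\cup\dots\cup B_m)\text{ and }0\le i<m .
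$$

**Lemma 1.** *Assume A1 and A2, and define $A_m,\ell,t_m$ by (1). Suppose that $v=\beta-\beta_{B_0}$ satisfies $v^T\Sigma v\le\Delta A^2/2$. If $0\le k\le\ell$ and steps $1,\dots,k$ are valid, then*
$$
\|\beta-\beta_{B_0\cup\dots\cup B_k}\|\le A_k .
$$

*Proof.* Restrict all vectors to $S\setminus B_0$, and let $G$ be the corresponding submatrix of $\Sigma$. Its eigenvalues lie in $[\lambda,K\lambda]$ for some $\lambda\ge1/K$, and $Gv=f^{(0)}$.

Set $l_j=i$ if $j\in B_i$ with $1\le i\le k$, and $l_j=k+1$ otherwise. Put $w_j=e^{\mu(l_j-1)}$ and $u_j=w_jv_j$. By the symmetry of $G$,
$$
\sum_jw_j^2v_jf_j^{(0)}=\sum_{j,j'}G_{jj'}u_ju_{j'}\cosh\{\mu(l_j-l_{j'})\}.\tag{6}
$$
The left side equals $v^TGv+\sum_j(w_j^2-1)v_jf_j^{(0)}$. It is therefore at most
$$
\Delta A^2/2+\sum_{l_j\ge2}w_j|u_j|\,t_{l_j-1}.
$$

For the right side, put $c_\pm=(\cosh\mu\pm1)/2$ and write
$$
\cosh(\mu d)=c_+-c_-(-1)^d+r(d).
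$$
Then $r(0)=r(1)=0$, and $0\le r(d)\le e^{\mu d}/2$ for $d\ge2$. With $u'_j=(-1)^{l_j}u_j$, the first two terms contribute
$$
c_+u^TGu-c_-u'^TGu'\ge\lambda(c_+-Kc_-)\|u\|^2\ge\Delta\|u\|^2 .
$$
The remainder contributes
$$
2\sum_j\sum_{i=1}^{l_j-2}r(l_j-i)\,u_j\,e^{\mu(i-1)}f_j^{(i)} .
$$
By the validity of step $l_j-1$, its modulus is at most $\sum_{l_j\ge2}(l_j-2)w_j|u_j|t_{l_j-1}$.

Now $l_j-1\le\ell$. Also, since $|v_j|\ge b$,
$$
w_jt_{l_j-1}\le\frac{\Delta}{4\ell}\Big(|u_j|+\frac A{\sqrt s}\Big).
$$
Substituting in (6) and using $\|u\|_1\le\sqrt s\|u\|$ gives
$$
\|u\|^2\le\tfrac12A^2+\tfrac14\big(\|u\|^2+A\|u\|\big).
$$
Hence $\|u\|\le A$. Every coordinate outside $B_0\cup\dots\cup B_k$ has weight $e^{\mu k}$, which proves the lemma. ∎

### Estimating linear functionals after screening

The second lemma is a variant of the bias correction of Zhang and Zhang (2014) and Javanmard and Montanari (2014). We use the fact that the singular values of an $m\times k$ standard Gaussian matrix, $k\le m$, lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35). Note that A4 implies $\nu<1/2$.

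**Lemma 2.** *Assume A1–A4 with $\delta>0$, and put $\eta=(n\delta)^{-1/2}\log^3n$. Fix sets $T\supset S$ and $\mathcal A\subset\mathbb R^T$, both of cardinality $\exp\{O(\log^2n)\}$. From $n_1\ge n/\log^2n$ observations, without knowing $\Sigma$ or $\sigma$, one can estimate $a^T\beta$ to within $\eta\|a\|$ simultaneously for all $a\in\mathcal A$, with probability $1-O(1/n)$.*

*Proof.* Restrict $X$ and $\Sigma$ to $T$. Put $\Lambda=s\log^3n$ and $\|h\|_\Sigma^2=h^T\Sigma h$.

There are $\exp\{O(s\log^2n)\}$ subspaces spanned by one vector $\Sigma^{-1}a$ and at most $2s$ coordinate vectors. By a union bound, with probability $1-O(1/n)$,
$$
|h^T(X^TX/n_1-\Sigma)h'|\le\sqrt{\Lambda/n_1}\,\|h\|_\Sigma\|h'\|_\Sigma\tag{7}
$$
whenever $h$ and $h'$ lie in the same such subspace. Here $\Lambda/n_1\to0$. With the same probability, the projection of $\epsilon$ on the span of any $2s$ columns has squared norm at most $\Lambda$.

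Let $\bar\beta$ minimize the residual sum of squares over $s$-sparse vectors. From $\|X(\bar\beta-\beta)\|^2\le2\epsilon^TX(\bar\beta-\beta)$ we get $\|X(\bar\beta-\beta)\|\le2\sqrt\Lambda$.

Let $c_a$ be the shortest vector $c$ satisfying
$$
|(X^Tc-a)^Th|\le\frac{2\|a\|\sqrt{\Lambda/\delta}}{n_1}\|Xh\|\quad\text{for all $2s$-sparse }h,
$$
and set $c_a=0$ if there is none. We have $\|\Sigma^{-1}a\|_\Sigma\le\|a\|/\sqrt\delta$. By (7), the vector $X\Sigma^{-1}a/n_1$ is therefore feasible, and $\|c_a\|\le2\|a\|/\sqrt{n_1\delta}$.

The estimator $a^T\bar\beta+c_a^T(Y-X\bar\beta)$ has error
$$
(X^Tc_a-a)^T(\beta-\bar\beta)+c_a^T\epsilon .
$$
The first term has modulus at most $4\|a\|\Lambda/(n_1\sqrt\delta)$, which is $o(\eta\|a\|)$ because $\nu<1/2$. Since $c_a$ depends only on $X$, the second has modulus at most $\|c_a\|\log^{3/2}n=o(\eta\|a\|)$ for all $a\in\mathcal A$, with probability $1-O(1/n)$. ∎

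## B: The least favourable design

Throughout this part, A4 holds, $\theta>0$, $\omega\le1$ and $n$ is large.

### Pools of predictors

**Lemma 3.** *Let $P$ be prime, let $\rho\in(0,1)$ be a multiple of $1/P$, and let $M\ge P$ be a power of $P$. Let $e_0$ and $e_c$, $c\in\mathcal C$, be independent standard normal variables, with $|\mathcal C|\le M/P$.*

*There is an orthogonal transformation $(x_1,\dots,x_M)$ of these and $M-1-|\mathcal C|$ new independent standard normal variables, and there are sets $H_c$ of size $\rho M$, such that*
$$
\frac1{\sqrt{\rho M}}\sum_{i\in H_c}x_i=\sqrt\rho\,e_0-\sqrt{1-\rho}\,e_c .\tag{8}
$$
*Moreover, $\operatorname{cov}(x_i,e_0)$ and $\operatorname{cov}(x_i,e_c)$ are constant over $i\in H_c$.*

*Proof.* Write $M=P^r$ and index the coordinates by $\mathbb F_P^r$. Identify $\mathcal C$ with a set of vectors whose first coordinate is one, and let
$$
H_c=\{i:\langle c,i\rangle\in\{0,\dots,\rho P-1\}\}.
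$$
Distinct $c,c'$ are linearly independent, so $|H_c\cap H_{c'}|=\rho^2M$. Hence the vectors
$$
\phi_0=\frac{\mathbf 1}{\sqrt M},\qquad \phi_c=\frac{\rho\mathbf 1-\mathbf 1_{H_c}}{\sqrt{\rho(1-\rho)M}}
$$
are orthonormal. Complete them to an orthonormal basis, and let $x$ have coordinates $e_0$, $e_c$ and the new variables in that basis. Both claims follow from the displayed formulas. ∎

We call $(x_1,\dots,x_M)$ a *pool* with *input* $e_0$ and *outputs* $e_c$. The sets $H_c$ are its *groups*.

### Parameters

Fix $0<\iota<\min(\nu,\theta)/10$. Choose a prime $P$ and a multiple $\rho\in(1/2,1)$ of $1/P$ such that
$$
\mu_0:=\tfrac12\log\{\rho/(1-\rho)\}\in[\mu_*,\mu_*+\iota].
$$
Put
$$
z_k=\bar z-3\iota-2(k-1)\mu_0/\log n,\qquad m_k=n^{z_k}.
$$
In this part, $\ell$ denotes the largest integer with $z_{\ell+1}\ge3\iota$.

For $1\le k\le\ell$, let $N_k$ be the least of $1,2,4,\dots$ that is at least $n^{z_k-\theta+\iota}$. Let $M_k$ be the largest power of $P$ with $N_kM_k\le n^{\min(z_k,\nu)-\iota}$. We have $\psi(z)=\min(z,\nu)-(z-\theta)_+$ and $\psi(z_k)\ge3\iota$. It follows that
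$$
M_k\ge\frac{n^{\psi(z_k)-2\iota}}{2P}\ge P,\qquad N_\ell=1,\qquad 1+\sum_kN_kM_k\le s .\tag{9}
$$

Set $N_0=N_1$. Form a tree with $N_k$ nodes at level $k$, where each node at level $k\ge1$ has $F_k=N_{k-1}/N_k$ children at level $k-1$. We have $F_k\le F:=2e^{2\mu_0}$. Place a root $*$ above the single node at level $\ell$.

Let
$$
R=\lfloor\min(L/2,\log n)\rfloor,\qquad J=\lceil\log n/\log R\rceil .
$$
Then $R^J\ge n$ and $J=o(\log n)$. A *word* is a string of letters from $\{1,\dots,R\}$.

Finally choose sets $U_k=\{1,\dots,R_k\}\times\mathcal C_k$ with
$$
1\le R_k\le L/R-1,\qquad 1\le|\mathcal C_k|\le M_k/P,
$$
taking $U_k$ to be a singleton for $k\le J$. An element $u$ of $U=U_1\times\dots\times U_\ell$ is an *address*. By (9) and a Riemann sum, the largest possible value of $|U|$ satisfies
$$
\log U_{\max}\ge\{\Phi-O(\iota)-o(1)\}\log^2n .\tag{10}
$$

### The predictors

Take an independent standard normal variable $e(v,u_{1:k},\mathsf w)$ for each node $v$ at level $0\le k\le\ell$, each address prefix $u_{1:k}$ and each word $\mathsf w$ of length $\min(k,J)$. A node at level zero has just one such variable.

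At a node $v$ of level $1\le k\le\ell$, create one pool of size $M_k$ for each prefix $u_{1:k-1}$, each $r\le R_k$ and each word $\mathsf w$ of length $\min(k,J+1)$. Let $\mathsf w^-$ be $\mathsf w$ without its last letter, and let $\mathsf w^+$ consist of its last $\min(k,J)$ letters. The pool has input
$$
F_k^{-1/2}\sum_{v'\text{ child of }v}e(v',u_{1:k-1},\mathsf w^-)
$$
and outputs
$$
e\big(v,(u_{1:k-1},(r,c)),\mathsf w^+\big),\qquad c\in\mathcal C_k .
$$
The new variables in Lemma 3 are separate for each pool.

The predictors at the root are the variables $e(v,u,\mathsf w)$ of level $\ell$ themselves. Let $x^0$ collect all the predictors, and let $\Sigma^0$ be its correlation matrix.

### The random coefficients

Draw an address $u$ uniformly and write $u_k=(r_k,c_k)$. Independently, give the root a uniform word of length $J$. The root predictor labelled by $u$ and this word is active, and we regard it as a group of size one. The root passes its word to its child.

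A node at level $k\ge1$ takes the word it receives and, if $k>J$, puts a new uniform letter in front. Call the result $\mathsf w_v$. The node activates the group $H_{c_k}$ in its pool $(u_{1:k-1},r_k,\mathsf w_v)$ and passes $\mathsf w_v^-$ to all its children.

Let $\bar x_v$ be the sum over the active group at $v$, normalized to unit variance. Define $\beta$ as the coefficient vector of
$$
b\sqrt{m_{\ell+1}}\;\bar x_*+\sum_{k=1}^{\ell}b\sqrt{\frac{m_k}{\rho N_k}}\sum_{v\text{ at level }k}\bar x_v .\tag{11}
$$

**Lemma 4.**

*(a) There are at most $n^2|U|$ predictors, and $\lambda_{\max}(\Sigma^0)\le L$.*

*(b) Every realization of $\beta$ satisfies A2 for $\Sigma^0$.*

*(c) The random variable $\beta^Tx^0$ and the number $\|\beta\|^2=O(b^2m_1)$ are the same for all realizations of $\beta$.*

*(d) The coefficients of each active group have squared norm at most $2n^{-\iota}/(n\delta)$.*

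*Proof.* (a) By (9), the number of predictors is at most $sR^{J+1}|U|\le n^2|U|$.

View the predictors as vectors in $L^2$. The nonzero eigenvalues of $\Sigma^0$ are those of the sum of the rank-one projections on these vectors. Each pool contributes the projections on its input, its outputs and its new variables.

The distinct inputs, the root predictors and the new variables form an orthonormal family, in which each member occurs at most $R\max_kR_k\le L-R$ times. The distinct outputs form another orthonormal family, in which each member occurs at most $R$ times. The total norm is at most $L$.

(b) The sparsity bound is in (9). A squared coefficient at level $k$ equals $b^2m_k/(\rho^2N_kM_k)\ge b^2$, and the root coefficient is also at least $b$.

Active groups at non-adjacent nodes are independent. A group and a child group are correlated only through the child's active output, so by Lemma 3 their cross-covariance matrix has constant entries. Thus $\Sigma^0_{SS}-I$ acts only on the span of the normalized group indicators.

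On that span it is a weighted adjacency matrix of the tree. Put $\chi=\sqrt{\rho(1-\rho)}$. By (8), an edge between levels $k$ and $k-1$ has weight $-\chi/\sqrt{F_k}$, and the root edge has weight $-\sqrt{1-\rho}$.

Let $h$ equal $N_k^{-1/2}$ at level $k$ and $\sqrt\rho$ at the root. The matrix of absolute weights maps $h$ to a vector bounded coordinatewise by $2\chi h$. Indeed, at a non-root node the parent contributes $\chi h_v$ and the children together contribute at most $\chi h_v$. At the root the bound follows from $\rho\ge1/2$. Hence the matrix has norm at most $2\chi$, and
$$
\operatorname{cond}(\Sigma^0_{SS})\le\frac{1+2\chi}{1-2\chi}=\Big(\frac{1+e^{-\mu_0}}{1-e^{-\mu_0}}\Big)^2\le K .
$$

(c) Let $E_k$ be the normalized sum of the active outputs at level $k$, and let $E_0$ be the normalized sum of the level-zero variables. By (8), the $k$th term in (11) is
$$
b\sqrt{m_k}\,E_{k-1}-b\sqrt{m_{k+1}}\,E_k .
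$$
Since $\bar x_*=E_\ell$, the sum telescopes to $b\sqrt{m_1}E_0$. Also $\|\beta\|^2=b^2(m_{\ell+1}+\sum_km_k/\rho)$, and the $m_k$ decrease geometrically.

(d) Use $m_k/N_k\le n^{\theta-\iota}$, $m_{\ell+1}\le n^{\theta-\iota}$, $\rho>1/2$ and $n\delta b^2=n^{-\theta}$. ∎

### The address is hidden

**Lemma 5.** *Given $\beta$, let $Z\sim N(\lambda\beta,I)$, where $\lambda^2\le4n\delta$. There is a distribution $Q$, not depending on $u$, such that $\mathrm{KL}\{\mathcal L(Z\mid u)\,\|\,Q\}\to0$ uniformly in $u$ and $\lambda$.*

*Proof.* Let $Z_v$ be the block of $Z$ indexed by all predictors at node $v$. Call $v$ *high* if it is the root or its level exceeds $J$. The joint law of the other blocks does not depend on $u$. Let $Q$ give those blocks their true law, and make the high blocks independent standard normal vectors.

Fix $u$. For a high node $v$, let $\mathcal F_v$ be generated by all blocks other than $Z_v$, together with all the drawn letters other than those forming the word of $v$. The chain rule and the convexity of relative entropy give
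$$
\mathrm{KL}\{\mathcal L(Z\mid u)\,\|\,Q\}\le\sum_{v\text{ high}}E\,\mathrm{KL}\{\mathcal L(Z_v\mid\mathcal F_v)\,\|\,N(0,I)\}.\tag{12}
$$

Let $\pi$ be the conditional distribution of the word of $v$ given $\mathcal F_v$. Then $Z_v$ is conditionally a normal location mixture with weights $\pi$. Its means have disjoint supports, and by Lemma 4(d) their squared norms are at most $8n^{-\iota}$. Bounding relative entropy by the chi-squared divergence shows that the summand in (12) is at most
$$
\big(e^{8n^{-\iota}}-1\big)\,E\sum_{\mathsf w}\pi(\mathsf w)^2 .\tag{13}
$$

Condition on the other letters. The word of $v$ is then uniform on a set of $D\ge R^J\ge n$ values. Let $p_{\mathsf w}$ be the density of the other blocks when that word is $\mathsf w$.

Each drawn letter survives for at most $J+1$ consecutive generations of the tree. Changing the word of $v$ therefore changes the active groups at no more than $(J+1)^2F^J=n^{o(1)}$ nodes. So the means of $p_{\mathsf w}$ and $p_{\mathsf w'}$ have squared distance at most $n^{-\iota+o(1)}$, and
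$$
\int p_{\mathsf w}^2/p_{\mathsf w'}\le\exp\{n^{-\iota+o(1)}\}\le2 .
$$
By Jensen's inequality,
$$
E\sum_{\mathsf w}\pi(\mathsf w)^2
=\frac1{D^2}\sum_{\mathsf w}\int\frac{p_{\mathsf w}^2}{D^{-1}\sum_{\mathsf w'}p_{\mathsf w'}}
\le\frac1{D^3}\sum_{\mathsf w,\mathsf w'}\int\frac{p_{\mathsf w}^2}{p_{\mathsf w'}}\le\frac2n .
$$
There are at most $s\le n$ high nodes, so (12) and (13) give the bound $O(n^{-\iota})$. ∎

## C: Proofs of the theorems

**Proof of Theorem 1.** For $0<\zeta<1$ we have $P(|\chi_n^2/n-1|>\zeta)\le2e^{-n\zeta^2/8}$. By polarization, an entry of $X^TX/n$ or $X^TY/n$ differs from its mean by more than $\zeta$ with probability at most $4e^{-n\zeta^2/8}$. When it does not, the thresholded entry $\tilde c$ and its population value $c$ satisfy
$$
|\tilde c-c|\le3\zeta,\qquad|\tilde c|\le2|c| .\tag{14}
$$
With the stated probability, (14) holds for all entries indexed by $S$.

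Take $B_0=\emptyset$. The initial condition of Lemma 1 holds because $\beta^T\Sigma\beta\le1=\Delta A^2/2$.

Suppose that steps $1,\dots,m-1$ are valid. Lemma 1 gives $\|\beta_{B_i}\|\le A_{i-1}$ for $1\le i<m$. If $j\in S$ is still missing after step $m$, then $h_j^{(m)}\le t_m^2/4$. By (3), (14) and the Cauchy–Schwarz inequality, for $1\le i<m$,
$$
|f_j^{(i)}|\le A_{i-1}\Big(\sum_{k\in B_i}\tilde\Sigma_{jk}^2\Big)^{1/2}+3\zeta\sqrt{sK}\le t_m .
$$
Also $|f_j^{(0)}|\le|\tilde\gamma_j|+3\zeta\le t_m$. Thus step $m$ is valid.

By induction all $\ell$ steps are valid. The missing coefficients then have norm at most $A_\ell<b$, so there are none. ∎

**Proof of Theorem 2.** With the stated probability, (14) holds for all entries, and hence $S\subset\widehat{\mathcal M}$.

Since $\Sigma^2\preceq L\Sigma$, we have $\sum_j\gamma_j^2\le L$ and $\sum_j\Sigma_{jk}^2\le L$ for every $k$. Put $W_m=1+\sum_{i=1}^mA_{i-1}^2|B_i|$. Then (14) gives $\sum_jh_j^{(m)}\le4LW_{m-1}$. By (2),
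$$
|B_m|\le\frac{16LW_{m-1}}{t_m^2},\qquad
W_m\le W_{m-1}\Big(1+\frac{16LA_{m-1}^2}{t_m^2}\Big).
$$
Finally $A_{i-1}\ge b$ for $i\le\ell$, so $|\widehat{\mathcal M}|\le W_\ell/b^2\le d_0$. ∎

**Proof of Corollary 1.** By (4), $n\zeta^2=n^{1-2\kappa-\nu-o(1)}$, which dominates $n^\xi$. Write $A_{m-1}^2=b^2n^{z}$. The logarithm of the $m$th factor of $d_0$ is
$$
\{\tau+\min(z,\nu)+o(1)\}\log n,
$$
uniformly in $m$. The values of $z$ run from $2\kappa+o(1)$ to $o(1)$ with spacing $2\mu/\log n$. The resulting Riemann sum gives the stated constant. ∎

**Proof of Theorem 3.** If $\omega\ge1$, then $\theta\ge2\kappa$ and the claim is Corollary 1. Assume that $\omega<1$.

Run LCS on half of the sample. With probability tending to one, this gives a set $T\supset S$ with $\log|T|=O(\log^2n)$, and estimates $\tilde\gamma,\tilde\Sigma$ satisfying (14).

Divide the other half into $O(\log n)$ batches, one for each use of Lemma 2 below. The functionals in each use depend only on earlier data. With probability tending to one all these uses succeed, and we work on that event.

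*The initial set.* Estimate $\beta_j$ for every $j\in T$, and let $B_0$ contain those $j$ whose estimates exceed $\eta$ in modulus. Then $B_0\subset S$, and $|\beta_j|\le2\eta$ outside $B_0$. Since $\eta^2=b^2n^{\theta+o(1)}$, we get $B_0=S$ when $\theta<0$. This proves (i).

*The layers.* For $\theta>0$, use (1) with
$$
A^2=2K\Delta^{-1}\min(K,4s\eta^2)=b^2n^{\bar z+o(1)} .
$$
The initial condition of Lemma 1 holds by (3) and $\lambda_{\max}(\Sigma_{SS})\le K$.

Put $\alpha_0=\eta$ and $\alpha_i=\min(\eta,A_{i-1})$ for $i\ge1$. Once $B_i$ has been formed, let $a_{ij}$ be row $j\in T$ of $\tilde\Sigma$, with the entries outside $B_i$ set to zero. Estimate $a_{ij}^T\beta$ by Lemma 2 if $\alpha_i=\eta$, and by zero otherwise.

For $i\ge1$, call this estimate $\hat f_j^{(i)}$. For $i=0$, subtract it from $\tilde\gamma_j$ to obtain $\hat f_j^{(0)}$. Let $B_m$ consist of the remaining $j\in T$ for which
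$$
|\hat f_j^{(i)}|+\alpha_i\|a_{ij}\|>3t_m/4\quad\text{for some }0\le i<m .\tag{15}
$$
Retain $B_0\cup\dots\cup B_\ell$.

*Sure screening.* Suppose that steps $1,\dots,m-1$ are valid, so that $\|\beta_{B_i}\|\le A_{i-1}$ for $1\le i<m$. By (3), (4) and (14), for all $j\in T$ and $0\le i<m$,
$$
|\hat f_j^{(i)}-f_j^{(i)}|\le\alpha_i\|a_{ij}\|+3\zeta(1+\sqrt{sK})\le\alpha_i\|a_{ij}\|+t_m/4 .\tag{16}
$$
A predictor that fails (15) therefore has $|f_j^{(i)}|\le t_m$ for all $i<m$. So step $m$ is valid. Induction and Lemma 1 show that $S$ is retained.

*Size.* By (15) and (16), each $j\in B_m$ satisfies $|f_j^{(i)}|+2\alpha_i\|a_{ij}\|>t_m/2$ for some $i<m$. Moreover,
$$
\|f^{(i)}\|^2\le LK^2,\qquad\sum_j\|a_{ij}\|^2\le4L|B_i| .
$$
With $W_m=\ell K^2+\sum_{i=0}^m\alpha_i^2|B_i|$, it follows that
$$
|B_m|\le\frac{128LW_{m-1}}{t_m^2},\qquad
W_m\le W_{m-1}\Big(1+\frac{128L\alpha_m^2}{t_m^2}\Big).
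$$
The quantities $|B_0|$, $W_0$, $L$ and $1/t_m$ are at most polynomial in $n$. Hence the logarithm of the retained size is at most
$$
O(\log n)+\sum_{m=1}^\ell\log\big(1+128L\alpha_m^2/t_m^2\big).
$$
If $A_{m-1}^2=b^2n^z$, then
$$
\alpha_m^2/t_m^2=n^{\min(\theta,z)-(z-\nu)_++o(1)}=n^{\psi(z)+o(1)} .
$$
The values of $z$ run from $\bar z+o(1)$ to $o(1)$ with spacing $2\mu/\log n$. The sum is therefore $(\Phi+o(1))\log^2n$, which proves (ii). ∎

**Proof of Theorem 4.** For $\omega>1$, the class of distributions contains the class for $\omega=1$ and has the same $\Phi$. We may therefore assume that $\omega\le1$.

*The models.* By (10), choose $\iota$ so small that $U_{\max}\ge n^{\Phi'\log n}$ for large $n$. Increasing one $R_k$ or one $|\mathcal C_k|$ by one at most doubles $|U|$. We can therefore arrange that
$$
\tfrac12\min(p/n^2,U_{\max})\le|U|\le p/n^2 .
$$
In particular $d_n/|U|\to0$.

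Let $g$ be an independent standard normal vector, and put
$$
x=\sqrt{1-\delta}\,x^0+\sqrt\delta\,g,\qquad\sigma^2=1/2 .
$$
Add independent inactive predictors to reach dimension $p$. The matrix $(1-\delta)\Sigma^0+\delta I$ has eigenvalues in $[\delta,L]$, and mixing with the identity does not increase the active condition number. Also $\|\beta\|\to0$, so $\operatorname{var}(y)\le1$. By Lemma 4, every realization of $\beta$ satisfies A1–A3, with the same $\Sigma$ and $\sigma$.

*Reduction to Lemma 5.* Reveal $x^0$ and $g$ separately for each observation. By Lemma 4(c), $\beta^Tx^0$ can be computed without knowing $\beta$. Apart from variables independent of everything else, the data then consist of $n$ copies of
$$
(g,y'),\qquad y'=\sqrt\delta\,g^T\beta+\varepsilon .
$$
The variance $V=\sigma^2+\delta\|\beta\|^2$ of $y'$ does not depend on $\beta$, and
$$
g\mid y'\sim N\big(\sqrt\delta\,y'\beta/V,\ I-\delta\beta\beta^T/V\big).
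$$

Replace this conditional covariance by $I$. Since $m_1\le n^{\nu+\theta}$, the relative entropy between the two laws of the whole sample is
$$
O(n\delta^2\|\beta\|^4)=O(n^{2\nu-1})\to0 .
$$
The replacement therefore changes every probability by $o(1)$.

In the modified model, condition on $Y'=(y'_1,\dots,y'_n)$, which is independent of $\beta$. The statistic $Z=\sum_iy_i'g_i/\|Y'\|$ is sufficient for $\beta$, and
$$
Z\sim N(\lambda\beta,I),\qquad\lambda=\sqrt\delta\,\|Y'\|/V .
$$
With probability tending to one $\|Y'\|^2\le2nV$, and then $\lambda^2\le4n\delta$.

*Conclusion.* A submodel containing $S$ contains the active root predictor, whose label includes the address $u$. A submodel of size $d_n$ thus yields a list of at most $d_n$ addresses, and this list contains $u$ whenever screening succeeds.

If $Z$ had the distribution $Q$ of Lemma 5, the list would be independent of $u$ and would contain it with probability at most $d_n/|U|$. By Lemma 5 and Pinsker's inequality, the actual success probability, averaged over $\beta$, is at most $d_n/|U|+o(1)$. This tends to zero, and hence so does the infimum over the class. ∎
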